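\documentclass[twocolumn,amsmath,amssymb,aps]{revtex4}
\usepackage{bm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{Proving the short-time thermodynamic uncertainty relation\\ by a single orthogonal decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The short-time thermodynamic uncertainty relation of Otsubo, Ito, Dechant and Sagawa bounds the total or partial entropy production rate from below by the mean and the variance of a current, without assuming a steady state. We derive it, together with its equality conditions, from one orthogonal decomposition. The derivation covers finite-state Markov jump processes and overdamped Langevin dynamics with nondegenerate noise, the latter under explicit smoothness and moment conditions. The idea is to regard each transition edge as a unit segment whose weight interpolates linearly between the forward and backward fluxes. The entropy production rate, the mean and the variance then take exactly their Langevin forms, with coefficients that are constant on each segment. This removes the logarithmic-mean inequality and the series expansion from the proof. The optimal current, the failure of equality for jump processes with nonzero net flux, and its second-order recovery when the relative flux asymmetries vanish all follow from one line of algebra.
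\end{abstract}

\maketitle

\section{Introduction}
Stochastic thermodynamics relates the dissipation of a small system to its fluctuations \cite{Seifert2012}. A prominent example is the thermodynamic uncertainty relation (TUR) \cite{Barato2015,Gingrich2016},
\begin{equation}
\sigma\geq\frac{2\langle j_d\rangle^2}{\tau\,{\rm Var}(j_d)},
\label{eq:TUR}
\end{equation}
where $\sigma$ is the entropy production rate ($k_B=1$) and $j_d$ is a current with coefficients $d$, averaged over a time $\tau$.

The limit $\tau\to0$ is of special interest for inference, because the bound can then become exact \cite{Manikandan2020,Vu2020,Otsubo2020}. The main theorem of Otsubo, Ito, Dechant and Sagawa \cite{Otsubo2020} describes this limit. The bound holds in nonstationary states, and also for the partial entropy production of a subsystem. An optimal current attains it in overdamped Langevin dynamics. In Markov jump processes the optimal current falls short in general, and the gap closes in the equilibrium and Langevin limits.

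Several other routes to such bounds are now available. They use the Cram\'er-Rao inequality \cite{Shiraishi2021}, stochastic calculus \cite{Dieball2023,Kwon2024,Stutzer2025}, dual representations \cite{Otsubo2022}, or Hilbert-space geometry \cite{Falasco2020,Dechant2022,Yoshimura2023}. For Langevin dynamics, one Cauchy-Schwarz step suffices, since the entropy production rate and the variance are measured by the same norm. For jump processes, the shortest proofs that we know use two different weights on each edge: the logarithmic mean of the two fluxes for the entropy production, and their arithmetic mean for the variance. A second inequality is needed to compare the weights, and a further argument to estimate what this comparison loses.

In this paper, we show that one norm is enough for jump processes too, provided that the weight may vary along the edge. Both halves of the theorem then become instances of the Pythagorean theorem. The jump half holds on any finite state space. For the Langevin half, we spell out regularity conditions under which the formal calculation of Ref.~\cite{Otsubo2020} is valid.

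The ingredients have precedents. Projection arguments for TURs appear in Refs.~\cite{Falasco2020,Dechant2022,Yoshimura2023}, and our calculation of the Langevin moments is the standard one \cite{Dieball2023}. The integral that we use on an edge is the classical representation of the logarithmic mean \cite{Carlson1972}. Linear interpolation was used to bound the Kullback-Leibler divergence in Ref.~\cite{Nishiyama2019}, and relations between jump processes and diffusions on metric graphs are well studied (see, e.g., Ref.~\cite{Heinze2024}). Our contribution is the exact reduction of the short-time jump problem to the Langevin one, and the shorter proof that results.

The rest of the paper has three parts and an appendix. Section~\ref{sec:theory} contains the statements and their proofs, Sec.~\ref{sec:comparison} compares them with earlier proofs, and Sec.~\ref{sec:conclusions} concludes. Appendix~\ref{sec:details} discusses the regularity conditions.

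\section{Short-time thermodynamic uncertainty relation}
\label{sec:theory}
In this section, we first write down the decomposition, and then apply it to Markov jump processes and to Langevin dynamics. The observation starts at $t=0$ from a state that need not be stationary. We write
\begin{equation}
m[d]:=\lim_{\tau\to0}\langle j_d\rangle,\qquad
v[d]:=\lim_{\tau\to0}\tau\,{\rm Var}(j_d),
\end{equation}
and $\tilde\sigma[d]:=2m[d]^2/v[d]$ for the short-time value of the bound (\ref{eq:TUR}). If $v[d]=0$, the formulas below give $m[d]=0$, and we set $\tilde\sigma[d]:=0$.

\subsection{General idea}
\label{sec:idea}
Consider a space $\Omega$ that carries a vector field $u$ (the flux) and a symmetric positive definite matrix field $W$ (the weight). Define
\begin{equation}
(f|g):=\int_\Omega f^\T Wg,\quad \|f\|^2:=(f|f),\quad F:=W^{-1}u.
\end{equation}
Let the available coefficients $d$ lie in a linear space $V$ of fields $f$ with finite norm and integrable $f^\T u$. For each dynamics we will check that
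\begin{equation}
m[d]=(d|F),\qquad v[d]=2\|d\|^2,
\label{eq:forms}
\end{equation}
and exhibit a field $d^*\in V$ with
\begin{equation}
(f|F-d^*)=0\quad\text{for all } f\in V.
\label{eq:orth}
\end{equation}

Put $\lambda:=(d|d^*)/\|d\|^2$, or $\lambda:=0$ if $\|d\|=0$. Equations~(\ref{eq:forms}) and (\ref{eq:orth}) give $\tilde\sigma[d]=\|\lambda d\|^2$. In
\begin{equation}
F=\lambda d+(d^*-\lambda d)+(F-d^*),
\end{equation}
the first two terms are orthogonal by the choice of $\lambda$, and both are orthogonal to the third by Eq.~(\ref{eq:orth}). Therefore
\begin{equation}
\|F\|^2=\underbrace{\tilde\sigma[d]+\|d^*-\lambda d\|^2}_{=\,\|d^*\|^2}+\|F-d^*\|^2.
\label{eq:main}
\end{equation}
The cross terms are integrable, so this also holds when $\|F\|=\infty$. We read off
\begin{equation}
\tilde\sigma[d]\leq\|d^*\|^2\leq\|F\|^2.
\label{eq:chain}
\end{equation}
If $d^*\neq0$, the first inequality is an equality exactly when $d^*=\lambda d$, that is, when $d=c\,d^*$ for a constant $c\neq0$. If $d^*=0$, it is always an equality.

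\subsection{Markov jump processes}
\label{sec:jump}
Take a Markov jump process on a finite set, with rates $r(y,z)$ and initial distribution $p$. On an edge $e=(y,z)$ with $y<z$, let
\begin{gather}
a_e:=p(y)r(y,z),\qquad b_e:=p(z)r(z,y),\\
\Delta_e:=\frac{2(a_e-b_e)}{a_e+b_e}.
\end{gather}
Edges with $a_e=b_e=0$ contribute to none of the limits below and are omitted. The integrated current $\tau j_d$ gains $d_e$ at each jump $y\to z$ during $[0,\tau]$, and loses $d_e$ at each jump $z\to y$.

Fix any nonempty set $\mathcal X$ of edges. Its partial entropy production rate is
\begin{equation}
\sigma_X:=\sum_{e\in\mathcal X}(a_e-b_e)\ln\frac{a_e}{b_e}\in[0,\infty].
\end{equation}
The cases treated in Ref.~\cite{Otsubo2020} are a single edge, the transitions of one subsystem of a bipartite system, and all edges, for which $\sigma_X=\sigma$. Let $d^*_e:=\Delta_e$ on $\mathcal X$ and $d^*_e:=0$ elsewhere, and let $\delta:=\max_{e\in\mathcal X}|\Delta_e|$. We claim the following for every $d$ that vanishes outside $\mathcal X$.
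\begin{enumerate}
\item[(J1)] $\tilde\sigma[d]\leq\tilde\sigma[d^*]\leq\sigma_X$.
\item[(J2)] If $d^*\neq0$, then $\tilde\sigma[d]=\tilde\sigma[d^*]$ if and only if $d=c\,d^*$ with $c\neq0$.
\item[(J3)] The gap $\sigma_X-\tilde\sigma[d^*]$ vanishes if and only if $a_e=b_e$ for all $e\in\mathcal X$, and it obeys
\begin{equation}
\sigma_X-\tilde\sigma[d^*]\leq\frac{\delta^2}{4}\,\sigma_X.
\label{eq:gap}
\end{equation}
\end{enumerate}

We begin the proof with the moments. The number of jumps in $[0,\tau]$ is dominated by a Poisson variable of mean $O(\tau)$, so paths with two or more jumps contribute $O(\tau^2)$ to the first two moments of $\tau j_d$. A single jump across $e$ has probability $a_e\tau+O(\tau^2)$ in the forward direction and $b_e\tau+O(\tau^2)$ in the backward one. Hence
\begin{equation}
m[d]=\sum_{e}d_e(a_e-b_e),\quad v[d]=\sum_{e}d_e^2(a_e+b_e).
\label{eq:jumpmoments}
\end{equation}

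Now let $\Omega$ consist of one segment $-\frac12<s<\frac12$ for each $e\in\mathcal X$, with
\begin{equation}
u_e:=a_e-b_e,\qquad W_e(s):=\frac{a_e+b_e}{2}-u_es.
\label{eq:segment}
\end{equation}
The weight runs linearly from $a_e$ to $b_e$. One may picture a density profile between two reservoirs, carrying the flux $u_e=-W_e'$ of Fick's law. Let $V$ be the functions that are constant on each segment. We have
\begin{equation}
\int W_e\,\dd s=\frac{a_e+b_e}{2},\qquad
\int\frac{u_e}{W_e}\,\dd s=\ln\frac{a_e}{b_e}.
\label{eq:integrals}
\end{equation}
The first integral turns Eq.~(\ref{eq:jumpmoments}) into Eq.~(\ref{eq:forms}), and the second gives $\|F\|^2=\sigma_X$.

Multiplying Eq.~(\ref{eq:segment}) by $\Delta_e$ gives $\Delta_eW_e=u_e-s\Delta_eu_e$, or
\begin{equation}
F-d^*=s\,\Delta_eF\quad\text{on the segment } e.
\label{eq:key}
\end{equation}
Thus $W(F-d^*)=s\Delta_eu_e$ is odd in $s$, which proves Eq.~(\ref{eq:orth}). Claims (J1) and (J2) are now Eq.~(\ref{eq:chain}) and its equality condition. By Eqs.~(\ref{eq:main}) and (\ref{eq:key}), the gap equals $\|s\Delta F\|^2$. It vanishes exactly when every $u_e$ does, and it is at most $(\delta/2)^2\|F\|^2$ because $|s|<\frac12$. This proves (J3) and completes the proof.

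Equation~(\ref{eq:gap}) contains both asymptotic equality conditions of Ref.~\cite{Otsubo2020}. The Langevin limit is defined there by $\delta\to0$ at finite $a_e-b_e$. In the equilibrium limit, $a_e-b_e\to0$ while $a_e+b_e$ stays away from zero, so again $\delta\to0$. In both cases $\tilde\sigma[d^*]/\sigma_X=1-O(\delta^2)$. Some condition on $a_e+b_e$ has to be understood in the equilibrium limit, since slowing all rates by a common factor leaves this ratio unchanged.

\subsection{Langevin dynamics}
\label{sec:langevin}
Let ${\bm x}(t)$ be a nonexplosive solution of the It\^o equation
\begin{equation}
\dd{\bm x}={\bm A}({\bm x},t)\,\dd t+\sqrt2\,{\bm G}({\bm x},t)\,\dd{\bm w}
\end{equation}
on $\mathbb R^M$ or a torus, where ${\bm A}$ and ${\bm G}$ are continuous and ${\bm w}$ is a standard Wiener process. Put ${\bm B}:={\bm G}{\bm G}^\T$. At $t=0$, we assume that ${\bm B}$ is positive definite, that the density $P$ is positive, and that both are $C^1$ in ${\bm x}$. The probability flux and the entropy production rate are
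\begin{gather}
u_k:=A_kP-\sum_l\partial_l(B_{kl}P),\\
\sigma:=\int\dd{\bm x}\,\frac{{\bm u}^\T{\bm B}^{-1}{\bm u}}{P}.
\end{gather}
Fields in spatial integrals are always evaluated at $t=0$.

The current is the Stratonovich integral $\tau j_{\bm d}:=\int_0^\tau{\bm d}({\bm x},t)^\T\circ\dd{\bm x}$. To a $C^2$ field ${\bm d}$ we associate
\begin{equation}
h:={\bm A}^\T{\bm d}+\sum_{k,l}B_{kl}\partial_ld_k,\qquad q:=2{\bm d}^\T{\bm B}{\bm d}.
\end{equation}
We call ${\bm d}$ \emph{admissible} if $\langle h^2\rangle_t$ is bounded for small $t$, if $\langle h\rangle_t$ and $\langle q\rangle_t$ are finite and continuous at $t=0$, and if $\int\dd{\bm x}\,\nabla\cdot(P{\bm B}{\bm d})=0$. Here $\langle\cdot\rangle_t$ is the average at time $t$. These conditions justify dropping higher orders in $\tau$ and boundary terms, as is done formally in Ref.~\cite{Otsubo2020}.

Fix a nonempty set $I$ of coordinates, and let ${\bm u}_I$ and ${\bm B}_{II}$ be the corresponding blocks. Define
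\begin{equation}
\sigma_I:=\int\dd{\bm x}\,\frac{{\bm u}_I^\T({\bm B}_{II})^{-1}{\bm u}_I}{P},\quad
{\bm d}^*_I:=\frac{({\bm B}_{II})^{-1}{\bm u}_I}{P},
\end{equation}
and $d^*_k:=0$ for $k\notin I$. If $I$ contains all coordinates, then $\sigma_I=\sigma$ and ${\bm d}^*$ is the thermodynamic force. If $I=\{i\}$, then $\sigma_I$ is the partial rate $\sigma_i=\int\dd{\bm x}\,u_i^2/(B_{ii}P)$ of Ref.~\cite{Otsubo2020}. We claim the following for every admissible ${\bm d}$ whose components outside $I$ vanish.
\begin{enumerate}
\item[(L1)] $\tilde\sigma[{\bm d}]\leq\sigma_I\leq\sigma$.
\item[(L2)] If $0<\sigma_I<\infty$, then $\tilde\sigma[{\bm d}]=\sigma_I$ if and only if ${\bm d}=c\,{\bm d}^*$ at $t=0$ with $c\neq0$.
\end{enumerate}
In particular, the bound is attained whenever ${\bm d}^*$ is admissible, at any distance from equilibrium.

The proof again begins with the moments. Conversion to It\^o form \cite{Karatzas1991} gives
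\begin{equation}
\tau j_{\bm d}=\int_0^\tau h\,\dd t+\sqrt2\int_0^\tau{\bm d}^\T{\bm G}\,\dd{\bm w}.
\end{equation}
The first integral has mean $\tau\langle h\rangle_0+o(\tau)$ and standard deviation $O(\tau)$. The second has mean zero and, by the It\^o isometry, variance $\int_0^\tau\langle q\rangle_t\,\dd t=\tau\langle q\rangle_0+o(\tau)$. Hence
\begin{subequations}
\label{eq:langevinmoments}
\begin{align}
m[{\bm d}]&=\langle h\rangle_0=\int\dd{\bm x}\,{\bm d}^\T{\bm u},\\
v[{\bm d}]&=\langle q\rangle_0=2\int\dd{\bm x}\,P\,{\bm d}^\T{\bm B}{\bm d},
\end{align}
\end{subequations}
where we used $Ph={\bm d}^\T{\bm u}+\nabla\cdot(P{\bm B}{\bm d})$.

Let $\Omega$ be the state space, let $W:=P{\bm B}$, and let $V$ be the fields of finite norm whose components outside $I$ vanish. Then Eq.~(\ref{eq:langevinmoments}) is Eq.~(\ref{eq:forms}), and $\|F\|^2=\sigma$ and $\|{\bm d}^*\|^2=\sigma_I$. The components in $I$ of $W(F-{\bm d}^*)={\bm u}-P{\bm B}{\bm d}^*$ vanish at every point, which proves Eq.~(\ref{eq:orth}). For $\sigma_I<\infty$, claims (L1) and (L2) are therefore Eq.~(\ref{eq:chain}) and its equality condition. For $\sigma_I=\infty$, the same pointwise orthogonality gives $F^\T WF\geq{\bm d}^{*\T}W{\bm d}^*$, so $\sigma=\infty$ and (L1) holds as well. This completes the proof.

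\section{Comparison with previous proofs}
\label{sec:comparison}
In this section, we identify what has been saved. The moment formulas (\ref{eq:jumpmoments}) and (\ref{eq:langevinmoments}) are the same as in Ref.~\cite{Otsubo2020}, so the comparison concerns the steps that follow them.

For jump processes, Ref.~\cite{Otsubo2020} takes three steps. It quotes the inequality \cite{Shiraishi2016}
\begin{equation}
(a-b)\ln\frac ab\geq\frac{2(a-b)^2}{a+b},
\label{eq:logmean}
\end{equation}
applies the Cauchy-Schwarz inequality over the edges, and expands the logarithm to study the two limits. The Langevin relations are then proved separately.

The Cram\'er-Rao and stochastic-calculus proofs \cite{Shiraishi2021,Dieball2023,Kwon2024,Stutzer2025} also reach finite times, which we do not treat. They introduce a perturbed dynamics or an auxiliary stochastic integral. For jumps they first arrive at the pseudo entropy production, whose rate is our $\|d^*\|^2$, and still need Eq.~(\ref{eq:logmean}) to pass to $\sigma$. Reference~\cite{Otsubo2022} has a quadratic variational formula for the Langevin entropy production, but uses an exponential one for jumps.

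The closest argument is the geometric one of Yoshimura, Kolchinsky, Dechant and Ito \cite{Yoshimura2023}. They write $\sigma$ as a squared norm with the constant edge weight $(a-b)/\ln(a/b)$. The variance is only an upper bound on the corresponding quadratic form in $d$, again by Eq.~(\ref{eq:logmean}). No constant weight $w$ avoids this when $a\neq b$, because the variance requires $w=(a+b)/2$ while the entropy production requires $1/w=\ln(a/b)/(a-b)$. The linear weight (\ref{eq:segment}) meets both requirements on average, as Eq.~(\ref{eq:integrals}) shows.

Consequently, Eq.~(\ref{eq:logmean}) is never used in our proof. It comes out as the one-edge case of (J1). No series is expanded either, because the identity (\ref{eq:key}) that verifies the optimal current also gives the gap exactly. For the total Langevin relation taken alone, Eq.~(\ref{eq:main}) is the known Cauchy-Schwarz argument with its remainder kept, and we claim no gain there. The simplification is that this one step now proves the rest of the theorem too.

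\section{Conclusions}
\label{sec:conclusions}
We have derived the short-time TUR of Ref.~\cite{Otsubo2020}, its subsystem versions and its equality conditions from Eq.~(\ref{eq:main}), for finite-state jump processes and for admissible currents of nondegenerate overdamped Langevin dynamics.

The decomposition also gives a common reason for the two ways in which the optimal estimate can miss the entropy production rate. In both, the force $F$ lies outside the space of available coefficients. For a Langevin subsystem, $F$ has components along coordinates that the current does not use. For a jump process, $F$ varies inside an edge, whereas a current assigns the whole edge a single number. In each case the missing entropy production is the squared distance from $F$ to that space.

\appendix
\section{Details of the admissibility conditions}
\label{sec:details}
In this appendix, we give examples of admissible fields and show that a finite $\sigma_I$ is recovered even if ${\bm d}^*$ is not admissible. The proofs in Sec.~\ref{sec:theory} do not depend on these remarks.

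Every smooth, time-independent ${\bm d}$ with compact support is admissible. Indeed, $h$ and $q$ are bounded and continuous for small $t$, so their averages are continuous by path continuity and dominated convergence, and there is no boundary term. In particular, ${\bm d}^*$ is admissible on a torus when ${\bm A}$, ${\bm B}$ and $P$ are smooth. It is also admissible on $\mathbb R^M$ for linear drift, constant ${\bm B}$ and Gaussian $P$. In that case ${\bm d}^*$, $h$ and $q$ are polynomials, and ${\bm x}(t)$ is Gaussian with continuous moments.

Now assume only the setting of Sec.~\ref{sec:langevin} and $\sigma_I<\infty$. Smooth compactly supported fields are dense in $V$. To see this, first cut a field off outside a large ball and then mollify it, using that $\|\cdot\|$ is equivalent to the usual $L^2$ norm on compact sets. Since $\lambda{\bm d}$ is the multiple of ${\bm d}$ closest to ${\bm d}^*$, Eq.~(\ref{eq:main}) gives
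\begin{equation}
0\leq\sigma_I-\tilde\sigma[{\bm d}]=\|{\bm d}^*-\lambda{\bm d}\|^2\leq\|{\bm d}^*-{\bm d}\|^2.
\end{equation}
The supremum of $\tilde\sigma[{\bm d}]$ over admissible fields in $V$ is therefore $\sigma_I$.

\end{document}
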